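# Maximum Likelihood Deinterleaving of Many Renewal Sources of Two Types

Claude

*Autonomous unpublished manuscript*

**Abstract**—The known exact algorithm for maximum likelihood (ML) deinterleaving of $K$ renewal sources from $M$ impulse times has $K$ in the exponent of its running time. This paper asks what changes when the sources share only a few spacing distributions. For any number of independent stationary sources with two known, positive, log-concave spacing densities, an ML assignment is obtained from one minimum-cost flow on $M+1$ nodes, in $O(M^3\log(M+K))$ operations. For truncated Gaussian spacings, a lossless source timeout makes the network sparse. The restrictions to two types and to log-concavity are both sharp. Fix any bounded, positive, smooth, efficiently computable spacing density with finite mean. Adding one source with this density to two Gaussian types makes the problem NP-hard. If the density is not log-concave, adding one such source to a single Gaussian type already does so.

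**Index Terms**—Deinterleaving, renewal process, jittered PRI radar, log-concavity, minimum-cost flow, computational complexity.

## I. INTRODUCTION

A sensor records the unlabeled impulse times of $K$ renewal sources. The number of sources is large, but they come in only a few *types*, and sources of one type have the same spacing distribution. Is the difficulty of finding the most likely assignment governed by the number of sources or by the number of types?

Several settings lead to this question:

- *Radar:* many emitters use one of two jittered pulse repetition interval (PRI) modes.
- *Computer networks:* many clients run one of two protocols with randomized timers.
- *Marine mammals:* groups of two species click together, and one spacing model is available per species.

Young, Høst-Madsen and Nosal [1] introduced ML deinterleaving of renewal processes and gave an exact dynamic program with complexity $O(M^{K+1})$. Their faster variants discard paths, by a source timeout or by keeping a fixed number, and can lose the optimum. Earlier work used dynamic linear models for periodic sources [2]. More recently, [3] treated labeled symbols with disjoint source alphabets, using exhaustive or heuristic search over partitions.

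With a single type, splitting a sequence into $K$ paths is a classical flow problem, familiar from offline server problems and from tracking [4]–[6]. With two types that formulation becomes a two-commodity integer flow, a problem that is NP-complete in general [7]. We show that log-concavity permits a different formulation, in which the assignment is read from the node potentials of a single flow.

Several ingredients are known. Round robin is optimal for identical sources with convex costs; see [8, Lemma 2.4]. Expanding Monge or convex costs in second differences is standard [9], [10], as is the passage from interval sums to network flows [11]. A contrast between two and three destinations also occurs in the routing of arrivals by balanced sequences [12], [13], where the arrival times are not observed.

To our knowledge, the following results are new. Theorem 3 gives an exact polynomial algorithm for two log-concave types and any number of sources. Proposition 4 gives a timeout for Gaussian sources that never removes an optimum. Theorems 5 and 6 show that one exceptional source can make the problem NP-hard.

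## II. SYSTEM MODEL AND PROBLEM DESCRIPTION

The $K$ sources are independent stationary renewal processes with known spacing densities. Every density is positive on $(0,\infty)$ and has finite mean. We observe
$$0<\tau_1<\dots<\tau_M<T,\qquad M\ge1,$$
and put $\tau_0=0$ and $\tau_{M+1}=T$. An *assignment* is a partition $(S_1,\dots,S_K)$ of $\{1,\dots,M\}$ into *trains*, which may be empty.

For a spacing density $f$, let
$$F(t)=\int_t^\infty f(s)\,ds,\qquad G(t)=\int_t^\infty F(s)\,ds.$$
The likelihood that a source emits exactly at $t_1<\dots<t_n$ is
$$F(t_1)\,f(t_2-t_1)\cdots f(t_n-t_{n-1})\,F(T-t_n),$$
and that of an empty train is $G(T)$. In both cases we omit the source's rate, a factor common to all assignments.

We view a train $S$ as a path from $0$ through $S$ to $M+1$. A *link* from $i$ to $j>i$ has cost
$$
c(i,j)=\begin{cases}
-\log f(\tau_j-\tau_i), & 1\le i<j\le M,\\
-\log G(T), & (i,j)=(0,M+1),\\
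-\log F(\tau_j-\tau_i), & \text{otherwise.}
\end{cases}
$$
Links of the first kind are *interior*, and the others are *end links*. Let $C(S)$ be the total cost of the path. The ML problem is
$$\min_{(S_1,\dots,S_K)}\ \sum_{k=1}^K C_k(S_k),\tag{1}$$
where $C_k$ uses the density of source $k$.

The objective in [1, eq. (2)] omits the end links, so a source can fall silent at no cost. All results here concern the full likelihood (1). The dynamic program of [1] handles (1) without an increase in complexity, since its state records each source's last impulse.

As in [1], $\mathcal N_0(\mu,\sigma^2)$ is the Gaussian truncated at zero, and we call such sources Gaussian. This density is log-concave. So are the exponential density and the gamma and Weibull densities with shape at least one.

## III. TIMING-BASED SEPARATION WITH TWO TYPES

Suppose that $K_r\ge1$ sources have the log-concave density $f_r$, for $r=1,2$, and that $K=K_1+K_2$.

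### A. The Likelihood as a Sum Over Missed Runs

A *run* is a set $I=[i,j]$ of consecutive indices, with $1\le i\le j\le M$. With the convention $c(i,i)=0$, define
$$m[i,j]=c(i-1,j+1)-c(i,j+1)-c(i-1,j)+c(i,j).\tag{2}$$
This is the price a source pays for having no impulse in the run.

**Lemma 1:** Let $C_0=C(\{1,\dots,M\})$. Every train $S$ satisfies
$$C(S)=C_0+\sum_{I:\ I\cap S=\emptyset}m(I).\tag{3}$$
If $f$ is log-concave, then $m(I)\ge0$ whenever $|I|\ge2$.

*Proof:* We claim that
$$c(i,j)-\sum_{l=i}^{j-1}c(l,l+1)=\sum_{I\subseteq[i+1,j-1]}m(I).$$
Both sides vanish for $j=i$ and $j=i+1$. For $j\ge i+2$, both satisfy
$$E(i,j)-E(i+1,j)-E(i,j-1)+E(i+1,j-1)=m[i+1,j-1].$$
The claim follows by induction on $j-i$. Summing it over the links of $S$ gives (3).

For $x<x'<y<y'$, log-concavity gives
$$f(y-x)f(y'-x')\ge f(y'-x)f(y-x'),$$
because the arguments on the left lie between those on the right and have the same sum. Given $i<j$, take $x'=\tau_i$ and $y=\tau_j$. Take $x=\tau_{i-1}$ if $i>1$, and otherwise integrate over $x<0$. Take $y'=\tau_{j+1}$ if $j<M$, and otherwise integrate over $y'>T$. One integration turns $f$ into $F$, and two turn it into $G$. Taking logarithms gives $m[i,j]\ge0$. ∎

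Write $m_r$ and $C_{0,r}$ for these quantities computed from $f_r$, and let $x_+=\max(x,0)$.

**Lemma 2:** If the sources of type $r$ together receive the set $A$, their least total cost is
$$K_rC_{0,r}+\sum_I m_r(I)\,(K_r-|A\cap I|)_+ .$$
It is attained by round robin, which deals the impulses of $A$ in time order to sources $1,\dots,K_r,1,\dots$.

*Proof:* At least $(K_r-|A\cap I|)_+$ trains miss $I$. Equality always holds when $|I|=1$, so the signs of those weights do not matter. All other weights are nonnegative. Under round robin, consecutive elements of $A$ occupy as many trains as possible, so equality holds for every run at once. Apply (3). ∎

It remains to choose the type of each impulse. Let $h_i$ count the type-1 impulses among the first $i$. The possible vectors $h$ are the integer points of
$$\mathcal P=\{h\in\mathbb R^{M+1}:h_0=0,\ \ 0\le h_i-h_{i-1}\le1\}.$$
For $I=[i,j]$, put $n_1(I)=h_j-h_{i-1}$ and $n_2(I)=|I|-n_1(I)$. By Lemma 2, problem (1) is equivalent to minimizing
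$$\Psi(h)=\sum_{r=1}^2\sum_I m_r(I)\,(K_r-n_r(I))_+\tag{4}$$
over those integer points.

Each term of (4) depends on just one difference $h_j-h_{i-1}$. This is where we use that there are only two types.

### B. Reduction to a Minimum-Cost Flow

On $\mathcal P$, the terms of (4) for $I=\{i\}$ equal a constant plus $u_i(h_i-h_{i-1})$, where
$$u_i=m_2[i,i]-m_1[i,i].$$
Build a network on the nodes $0,\dots,M$ with the arcs of Table I.

**TABLE I. Arcs of the network**

| Included for | Arc | Capacity $b_e$ | Cost $d_e$ |
|---|---|---|---|
| $1\le i<j\le M$ | $j\to i-1$ | $m_1[i,j]$ | $-K_1$ |
| $1\le i<j\le M$ | $i-1\to j$ | $m_2[i,j]$ | $j-i+1-K_2$ |
| $u_i\ge0$ | $i-1\to i$ | $u_i$ | $0$ |
| $u_i<0$ | $i\to i-1$ | $-u_i$ | $-1$ |
| $1\le i\le M$ | $i-1\to i$ | $\infty$ | $1$ |
| $1\le i\le M$ | $i\to i-1$ | $\infty$ | $0$ |

The capacities are nonnegative by Lemma 1. For an arc $e$ from $p$ to $q$, let $s_e(h)=h_q-h_p-d_e$. Comparing terms, with $\infty\cdot0=0$, gives
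$$\Psi(h)=\text{const}+\sum_e b_e\,(s_e(h))_+,\qquad h\in\mathcal P.\tag{5}$$

A circulation is a flow $0\le y_e\le b_e$ that is conserved at every node. Its residual network contains $e$ at cost $d_e$ if $y_e<b_e$, and the reverse of $e$ at cost $-d_e$ if $y_e>0$.

> **Algorithm 1: Exact ML Separation of Two Log-Concave Types.**
>
> 1) Compute the weights (2) and build the network of Table I.
> 2) Find a minimum-cost circulation $y$.
> 3) Let $h_i$ be the shortest-path distance from $0$ to $i$ in its residual network.
> 4) Give impulse $i$ to type 1 if $h_i-h_{i-1}=1$, and otherwise to type 2.
> 5) Distribute the impulses of each type by round robin.

**Theorem 3:** Let $f_1,f_2$ be positive log-concave densities on $(0,\infty)$, and let $K_1,K_2\ge1$. For every record, Algorithm 1 solves (1). Given the $O(M^2)$ link costs, it can be implemented with $O(M^3\log(M+K))$ arithmetic operations.

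*Proof:* A minimum-cost circulation exists, because zero flow is feasible and the arcs of infinite capacity have nonnegative cost. Its residual network has no negative cycle and contains all the infinite-capacity arcs. Thus $h$ is well defined and $h_0=0$. It is an integer vector, since all costs are integers.

The shortest-path inequalities give
$$y_e<b_e\ \Rightarrow\ s_e(h)\le0,\qquad y_e>0\ \Rightarrow\ s_e(h)\ge0.\tag{6}$$
Applied to the infinite-capacity arcs, these show that $h\in\mathcal P$.

For every $h'\in\mathcal P$,
$$\sum_e b_e(s_e(h'))_+\ \ge\ \sum_e y_es_e(h')=-\sum_e y_ed_e.$$
The inequality holds term by term, and the equality is flow conservation. The inequality is tight exactly when $h'$ satisfies (6). By (5), $h$ therefore minimizes $\Psi$ over all of $\mathcal P$. Lemma 2 now shows that the output solves (1).

The network has $M^2+2M$ arcs, with costs of magnitude at most $M+K$. Infinite capacities may be replaced by one plus the sum of the finite capacities. Indeed, a cycle using only infinite-capacity arcs has positive cost, so an optimal circulation never reaches this bound.

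For $n$ nodes, real capacities and integer costs bounded by $C$, cost scaling finds a minimum-cost circulation in $O(n^3\log(nC))$ operations [14]. Step 3 takes $O(M^3)$ operations by Bellman–Ford. ∎

A faster bound holds at finite precision. For $A$ arcs with integer capacities and costs bounded by $U$ and $C$, the algorithm of [15] runs in time $A^{1+o(1)}\log U\log C$ with high probability. It also solves the shortest-path step within this time. Rounding the capacities to multiples of $\varepsilon$ changes (5) by at most $\varepsilon KA$. Hence any prescribed additive accuracy in log-likelihood costs $M^{2+o(1)}$ time, apart from logarithmic factors in $K$, the precision and the largest capacity.

Pulse features can also be included. Suppose that, given the assignment, they are independent of each other and of the times, and that impulse $i$ has feature likelihood $\psi_r(i)>0$ under type $r$. One then adds $\log(\psi_2(i)/\psi_1(i))$ to $u_i$, and the proof is unchanged.

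### C. A Lossless Source Timeout

The timeout in [1] removes paths containing an improbably long silence. For Gaussian sources, the record itself provides a threshold that no optimum exceeds.

Let source $k$ have law $\mathcal N_0(\mu_k,\sigma_k^2)$. Its negative log-density $\varphi_k$ is a quadratic polynomial. With $\kappa_k=\varphi_k(0)$,
$$\varphi_k(u)+\varphi_k(v)-\varphi_k(u+v)=\kappa_k-uv/\sigma_k^2.\tag{7}$$
Choose $W>0$ so that every open subinterval of $[0,T]$ of length $W$ contains at least $2K$ impulses. Define $D_k>0$ by
$$D_k^2=W^2\left(1+\frac{\sigma_k^2}{\sigma_{\min}^2}\right)+4\sigma_k^2(\kappa_k-\kappa_{\min}),$$
where the minima are over the sources.

**Proposition 4:** Suppose that all sources are Gaussian.

(a) For any number of types, every link of source $k$ in every ML assignment has duration at most $D_k$.

(b) Suppose there are two types, and let the integer $B$ exceed the number of impulses in every time interval of length $\max_kD_k$. Algorithm 1 remains exact if the arcs of all runs with $|I|\ge2B$ are omitted. At most $4MB$ arcs remain.

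*Proof:* (a) Consider a link of source $k$ with duration $D>W$. The interval of length $W$ centered on its midpoint contains at least $2K$ impulses, none from $k$. Some other source therefore has three consecutive impulses there. Transfer the middle one to $k$.

The two spacings adjacent to this impulse sum to at most $W$. By (7), the donor's cost increases by at most $W^2/(4\sigma_{\min}^2)-\kappa_{\min}$.

The link of $k$ splits into durations $u+v=D$, with $uv\ge(D^2-W^2)/4$. If it is an interior link, its cost changes by (7). For end links, (7) is an upper bound. To see this, note that
$$R(t)=\frac{F(t)}{f(t)}=\int_0^\infty\frac{f(t+s)}{f(t)}\,ds$$
is nonincreasing by log-concavity, so $G(t)\le R(t)F(t)=R(t)^2f(t)$. Consequently,
$$\min\left\{\frac{f(u)F(v)}{F(u+v)},\ \frac{F(u)F(v)}{G(u+v)}\right\}\ge\frac{f(u)f(v)}{f(u+v)}.$$
Optimality now requires
$$0\le\kappa_k-\kappa_{\min}+\frac{W^2}{4\sigma_{\min}^2}-\frac{D^2-W^2}{4\sigma_k^2},$$
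which gives $D\le D_k$.

(b) Let $\mathcal Q$ be the set of minimizers of $\Psi$ on $\mathcal P$. It is described by (6), a system of difference constraints with integer bounds, so its vertices are integer points. Each vertex gives an ML assignment.

By (a), each source in such an assignment meets every run of length $B$. Hence $n_r(I)\ge2K_r$ whenever $|I|\ge2B$, at every vertex and therefore throughout $\mathcal Q$. The omitted terms of (4) thus vanish near $\mathcal Q$.

The truncated objective is convex, and the points of $\mathcal Q$ minimize it locally, hence globally. Its set of minimizers is convex and contains $\mathcal Q$ as a relatively open and closed subset, so the two sets coincide. The proof of Theorem 3 applies to the truncated network. ∎

With [15], the finite-precision running time becomes $(MB)^{1+o(1)}$, apart from the same logarithmic factors. The estimate in [1] for the timeout algorithm is of order $MB^K$.

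## IV. BEYOND TWO LOG-CONCAVE TYPES

Call a density $g$ *regular* if it satisfies the following conditions:

- It is bounded, positive and twice continuously differentiable on $(0,\infty)$, and has finite mean.
- At any rational $t\in[1/n,n]$, one can compute $\log g(t)$ to within $1/n$ in time polynomial in $n$ and the bit length of $t$.

Examples are the exponential, Gaussian, lognormal and inverse Gaussian densities, and their finite mixtures, with rational parameters.

In the next two theorems $g$ is fixed. The record, the numbers of sources and the parameters of the Gaussian types form the input, and are given as rational numbers.

**Theorem 5:** Fix any regular $g$. Problem (1) is NP-hard for two Gaussian types together with one source of density $g$. It is also W[1]-hard with parameter $K$. Thus, unless $\mathrm{FPT}=\mathrm W[1]$, no exact algorithm runs in time $\rho(K)L^{O(1)}$, where $L$ is the input length and $\rho$ is any computable function.

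Taking $g$ Gaussian shows that three log-concave types are hard. Under the stated complexity assumption, the exponent of any general exact algorithm must grow with $K$, as it does in [1]. Taking $g$ exponential shows that Poisson false alarms suffice to make two Gaussian types hard.

**Theorem 6:** Fix any regular $g$ that is not log-concave. Problem (1) is NP-hard for one Gaussian type together with one source of density $g$.

Log-concavity is therefore the dividing line among regular densities paired with a Gaussian type. When it holds, Algorithm 1 applies to any number of sources. When it fails, one source causes NP-hardness. The latter case includes lognormal spacings and the multimodal Gaussian mixtures used to model missed impulses.

Both theorems are proved in the Appendix. The proofs leave an additive gap in log-likelihood that is at least inverse polynomial, so hardness does not come from comparing nearly equal real numbers.

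## V. CONCLUSION

With two known positive log-concave spacing densities, exact ML deinterleaving is a minimum-cost flow problem whose network size does not depend on the number of sources. One regular source of a third type makes the problem NP-hard. So does one regular source that is not log-concave, placed among identical Gaussian sources.

These results concern computation of the ML assignment, not its error probability, and no simulations are reported. The hard records are specially constructed and use Gaussian types with very small jitter. The complexity of three or more types on records drawn from the model is not settled here.

## APPENDIX: PROOFS OF THEOREMS 5 AND 6

### A. Forcing Periodic Trains

Both constructions have an integer window length $T$ and one source of density $g$. The other sources have laws $\mathcal N_0(\mu_k,\sigma^2)$, with integers $1\le\mu_k<T$.

Let $n=M+K$, which is the total number of links, and let $a=1/(6n)$. Every impulse will lie within $a$ of an integer in $\{1,\dots,T-1\}$, called its *slot*. Its displacement from that integer is its *offset*.

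An assignment is *periodic* if each Gaussian source $k$ takes exactly one impulse from every slot in some residue class modulo $\mu_k$, and no other impulses. Here and below, "Gaussian source" excludes the $g$-source.

Fix an integer $\Gamma\ge1$ that bounds both $g$ and its mean.

**Lemma 7:** Suppose the $g$-source has cost at most $H\ge0$ in every periodic assignment, and
$$\sigma\le\frac1{18(H+n\Gamma+1)}.\tag{8}$$
Then every periodic assignment costs at least $1$ less than every nonperiodic assignment.

*Proof:* Condition (8) implies $\sigma\le a/3$. The truncation constant of each Gaussian lies in $[1/2,1]$.

In a periodic assignment, an interior Gaussian link has duration within $2a$ of $\mu_k$. Its likelihood factor is therefore at least $e^{-2a^2/\sigma^2}$. An end link has duration at most $\mu_k+a$. Integrating the density over $[\mu_k+a,\mu_k+2a]$ gives the same lower bound for its factor. The total cost is thus at most
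$$H+\frac{2na^2}{\sigma^2}\le H+\frac1{16\sigma^2}.$$

In a nonperiodic assignment, some Gaussian source has an interior link with $|t-\mu_k|\ge1/2$ or an end link with $t-\mu_k\ge1/2$, where $t$ is the duration. This includes the case of an empty train. The standard normal tail is at most $\frac12e^{-x^2/2}$ for $x\ge0$. It follows that this link's factor, whether $f$, $F$ or $G$, is at most $\sigma^{-1}e^{-1/(8\sigma^2)}$. Every other factor is at most $\Gamma/\sigma$. The total cost is thus at least
$$\frac1{8\sigma^2}-n\log\frac\Gamma\sigma\ge\frac1{8\sigma^2}-\frac{n\Gamma}\sigma.$$
By (8), the two bounds differ by at least $1$. ∎

In both constructions, the $g$-source of a periodic assignment will have two end links of duration $1$. Its interior durations will come from an explicit list of polynomially many rationals in $[a,T]$, independent of $\sigma$. By regularity, an integer $H$ and a rational $\sigma$ satisfying (8) can then be computed in polynomial time.

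### B. Proof of Theorem 5

We reduce from deciding whether a bipartite graph contains a complete bipartite subgraph with $k\ge1$ vertices on each side. This problem is NP-complete [16, GT24] and W[1]-hard in $k$ [17].

Add isolated vertices so that the sides can be identified with $\mathbb Z_p$ and $\mathbb Z_q$, where $q=p+1$, and so that $0$ and $1$ are isolated on both sides. Put $T=pq+1$. By the Chinese remainder theorem, the slots $t$ correspond bijectively to the pairs $(t\bmod p,\ t\bmod q)$.

Place an impulse at each slot $t$, and a second at $t+a$ if the corresponding pair is an edge. Use $k$ Gaussian sources with $\mu=p$, another $k$ with $\mu=q$, and the $g$-source.

In a periodic assignment, each Gaussian source selects a vertex on its side. Two sources cannot select the same vertex, because the slot pairing it with an isolated vertex has only one impulse. Selected vertices on opposite sides must be adjacent, because their common slot must hold two impulses. The selected vertices therefore form the required subgraph. In particular, slots $1$ and $pq$ are left to the $g$-source, so its end links have duration $1$.

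Conversely, such a subgraph gives a periodic assignment. Sources of the first type take the earliest impulse in each of their slots, and sources of the second type take the latest. The $g$-source takes the rest.

By Lemma 7, an ML assignment is periodic if and only if the subgraph exists. The reduction takes polynomial time and has $K=2k+1$. ∎

### C. Proof of Theorem 6

Let $\varphi=-\log g$. Since $\varphi$ is not convex, $\varphi''$ is negative on some interval. A rational change of time unit preserves regularity and multiplies all likelihoods by a common factor. We may therefore assume that
$$\varphi''\le-\gamma<0\quad\text{on }[2p-1,\,2p+3],\tag{9}$$
for a positive integer $p$ and a rational $\gamma$, both depending only on $g$.

*1) The graph.* We reduce from maximum independent set in planar graphs, which is NP-hard [18].

Every planar graph has a visibility drawing on a polynomial-size grid, computable in polynomial time [19]. In this drawing the vertices are disjoint vertical segments. Each edge is a horizontal segment that ends on the segments of its two vertices and meets no other vertex segment.

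Call the horizontal coordinate the *column* and the vertical coordinate the *round*. Multiply columns by $p(p+1)$ and rounds by $3$. Translate the drawing into columns $1,\dots,N$ and rounds $3,\dots,R-1$, keeping all segment endpoints in rounds divisible by $3$.

An edge spanning $jp(p+1)$ columns can be cut into $j(p+1)$ steps of length $p$. Replacing $p+1$ of these by $p$ steps of length $p+1$ reduces their number by one. Choose the version with an odd number of steps, and put a new vertex at each cut point.

Let $\mathcal G'$ be the resulting graph, with $\nu$ vertices. Each edge received an even number of new vertices, so the independence number increased by exactly half the number of new vertices [20]. It suffices to find a maximum independent set of $\mathcal G'$.

Each vertex of $\mathcal G'$ occupies a *bar* of consecutive grid points in one column. The bar of a new vertex is a single point. Distinct bars in one column are separated by at least two grid points.

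*2) The record.* Use $N$ Gaussian sources with $\mu=2N$, and put $T=2N(R+1)+2$. Identify the grid point in round $r\in\{0,\dots,R\}$ and column $j$ with the even slot $2Nr+2j$. Place impulses as follows.

- A slot in a bar has two impulses, at offsets $\pm a$.
- The grid point one round before the start of bar $v$ has one impulse, at an offset $\delta_v\in[-a,a]$ chosen below.
- Every other even slot has one impulse at offset $0$.
- An odd slot is empty if it lies between $2N$ and $4N$, or between the ends of an edge segment. Otherwise it has one impulse at offset $0$.

Every odd residue class modulo $2N$ contains an empty slot, and each column has only one impulse in round $0$. In a periodic assignment, the Gaussian sources therefore occupy the $N$ columns, one each. The $g$-source takes all odd-slot impulses, including those at $1$ and $T-1$, and one impulse from each bar slot.

Up to renaming the Gaussian sources, periodic assignments thus correspond to choices of a bit $z_s$ for each bar slot $s$. Let $z_s=1$ mean that the $g$-source takes the later impulse.

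*3) The cost of a periodic assignment.* Two bar slots $s,s'$ are consecutive in the $g$-train exactly when they bound one step of a subdivided edge. These links correspond bijectively to the edges of $\mathcal G'$. Such a link costs $\varphi(t+2a(z_{s'}-z_s))$, where $t\in\{2p,2p+2\}$. Written as a multilinear polynomial in the two bits, it has $z_sz_{s'}$ coefficient
$$J_{ss'}=2\varphi(t)-\varphi(t+2a)-\varphi(t-2a)\ge4\beta,\qquad\beta=\gamma a^2,$$
by (9). Every other link of the $g$-source depends on at most one bit. Its cost is therefore
$$\text{const}+\sum_s\ell_sz_s+\sum_{ss'}J_{ss'}z_sz_{s'}.$$
The coefficients $\ell_s$ do not depend on $\sigma$ or the $\delta_v$. By regularity, they can be computed to any inverse-polynomial accuracy in polynomial time.

The Gaussian end links do not depend on the bits. Each interior Gaussian link costs a constant plus the squared difference of its offsets divided by $2\sigma^2$. In bar slot $s$, the Gaussian offset is $a(1-2z_s)$. Expanding the squares, the total cost is, up to a constant,
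$$\frac{2a^2}{\sigma^2}X+\sum_v\theta_vz_{s(v)}+\sum_s\ell_sz_s+\sum_{ss'}J_{ss'}z_sz_{s'}.\tag{10}$$
Here $X$ counts changes of bit between consecutive slots within bars, $s(v)$ is the first slot of bar $v$, and $\theta_v=2a\delta_v/\sigma^2$.

*4) Choice of parameters.* First choose rationals $\theta_v$ such that $\lambda_v=\theta_v+\sum_{s\in v}\ell_s$ satisfies
$$|\lambda_v+\beta|\le\frac{\beta}{4\nu}.$$
Next choose a rational $\sigma$ satisfying (8) and
$$\frac{2a^2}{\sigma^2}\ge1+\sum_v|\theta_v|+\sum_s|\ell_s|.\tag{11}$$
Finally set $\delta_v=\theta_v\sigma^2/(2a)$. By (11), $|\delta_v|\le a$, as required. All these choices take polynomial time.

By Lemma 7, every ML assignment is periodic. If $X\ge1$, then (10) is at least $1$ by (11), whereas the all-zero choice gives $0$. Every ML assignment therefore has a constant bit on each bar. The set $Z$ of bars with bit $1$ minimizes
$$\sum_{v\in Z}\lambda_v+\sum_{\substack{uv\in E(\mathcal G')\\ u,v\in Z}}J_{uv},$$
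where $J_{uv}\ge4\beta$ is the coefficient belonging to the edge $uv$.

If $Z$ contains an edge, removing one endpoint lowers this value by at least $4\beta-5\beta/4>0$. If $Z$ is independent, the value is within $\beta/4$ of $-\beta|Z|$. Hence every ML assignment encodes a maximum independent set of $\mathcal G'$. Any assignment that does not encode one costs at least $\min(1,\beta/2)$ more than the optimum. ∎

## REFERENCES

[1] J. Young, A. Høst-Madsen, and E.-M. Nosal, "Deinterleaving of mixtures of renewal processes," *IEEE Trans. Signal Process.*, vol. 67, no. 4, pp. 885–898, 2019.

[2] J. B. Moore and V. Krishnamurthy, "Deinterleaving pulse trains using discrete-time stochastic dynamic-linear models," *IEEE Trans. Signal Process.*, vol. 42, no. 11, pp. 3092–3103, 1994.

[3] J. Pinsolle, O. Goudet, C. Enderli, S. Lamprier, and J.-K. Hao, "Deinterleaving of discrete renewal process mixtures with application to electronic support measures," arXiv:2402.09166, 2024.

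[4] M. Chrobak, H. Karloff, T. Payne, and S. Vishwanathan, "New results on server problems," *SIAM J. Discrete Math.*, vol. 4, 1991.

[5] L. Zhang, Y. Li, and R. Nevatia, "Global data association for multi-object tracking using network flows," in *Proc. IEEE CVPR*, 2008.

[6] S. Raghvendra, P. Shirzadian, and R. Sowle, "Geometric bipartite matching based exact algorithms for server problems," arXiv:2504.06079, 2025.

[7] S. Even, A. Itai, and A. Shamir, "On the complexity of timetable and multicommodity flow problems," *SIAM J. Comput.*, vol. 5, 1976.

[8] M. Biskup and T. Richthammer, "Gibbs measures on permutations over one-dimensional discrete point sets," *Ann. Appl. Probab.*, vol. 25, no. 2, pp. 898–929, 2015.

[9] R. E. Burkard, B. Klinz, and R. Rudolf, "Perspectives of Monge properties in optimization," *Discrete Appl. Math.*, vol. 70, 1996.

[10] H. Ishikawa, "Exact optimization for Markov random fields with convex priors," *IEEE Trans. Pattern Anal. Mach. Intell.*, vol. 25, 2003.

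[11] A. F. Veinott and H. M. Wagner, "Optimal capacity scheduling—I," *Oper. Res.*, vol. 10, 1962.

[12] B. Hajek, "Extremal splittings of point processes," *Math. Oper. Res.*, vol. 10, 1985.

[13] E. Altman, B. Gaujal, and A. Hordijk, "Balanced sequences and optimal routing," *J. ACM*, vol. 47, 2000.

[14] A. V. Goldberg and R. E. Tarjan, "Finding minimum-cost circulations by successive approximation," *Math. Oper. Res.*, vol. 15, 1990.

[15] L. Chen, R. Kyng, Y. P. Liu, R. Peng, M. Probst Gutenberg, and S. Sachdeva, "Maximum flow and minimum-cost flow in almost-linear time," arXiv:2203.00671, 2022.

[16] M. R. Garey and D. S. Johnson, *Computers and Intractability*. Freeman, 1979.

[17] B. Lin, "The parameterized complexity of the $k$-biclique problem," *J. ACM*, vol. 65, 2018.

[18] M. R. Garey, D. S. Johnson, and L. Stockmeyer, "Some simplified NP-complete graph problems," *Theoret. Comput. Sci.*, vol. 1, 1976.

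[19] R. Tamassia and I. G. Tollis, "A unified approach to visibility representations of planar graphs," *Discrete Comput. Geom.*, vol. 1, 1986.

[20] S. Poljak, "A note on stable sets and colorings of graphs," *Comment. Math. Univ. Carolin.*, vol. 15, 1974.
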